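# Causal Bandits with Sequential Policies: Trek Cuts and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions are often made in stages, each chosen in light of what has been observed so far. We study how hard such policies are to learn when the causal graph is known, latent confounders are allowed, and there are several reward nodes. Existing regret bounds count actions, contexts, or entries of probability tables, and each count can be exponentially too large. We identify the right count for every graph and every policy scope with perfect recall. It is a parameter $\kappa$, the largest of polynomially many minimum trek cuts, each separating the history at a decision from a c-component that matters for that decision. For sufficiently large alphabets and horizon $T$, the minimax regret is $\sqrt{\kappa T}$, up to logarithms and a factor independent of the alphabets and the horizon. The same holds when the learner also chooses from an irredundant family of scopes. The upper bound extends to every concave, monotone, Lipschitz function of the mean reward vector, and hence to strictly feasible linear constraints.

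## 1 Introduction

A physician treats a patient, orders a test, and chooses the next treatment from its result. Causal bandits aim to speed up the learning of such decisions by using a causal graph (Lattimore et al., 2016). One line of work asks which interventions can be optimal. Lee and Bareinboim (2018) answer this for one reward, and Lee and Bareinboim (2020) introduce scopes, which also specify what a policy may observe. Elahi, Ghasemi and Kocaoglu (2026) treat several rewards and mixtures of interventions. After reducing the intervention space, they learn over the remaining actions as unrelated arms. This leaves open how much experimentation a given graph actually requires.

The closest work is that of Zhang and Bareinboim (2019, 2020, 2022) on dynamic treatment regimes and mixed policy scopes. Without a graph, their bounds scale with the number of treatment–covariate histories. With a graph, they scale with table sizes in a c-component factorization. Factored MDPs have bounds of a similar form (Tian et al., 2020). To our knowledge, no matching upper and lower bounds are known for sequential policies on a general graph. We obtain them through trek separation, which Sullivant et al. (2010) introduced to describe ranks of Gaussian covariance matrices.

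The proofs draw on several earlier ideas. Requisite observations and mechanisms come from Shachter (1998) and Lauritzen and Nilsson (2001). The upper bound uses a coverage design (cf. Lattimore et al., 2016; Xie et al., 2023) and compares policies with a fixed optimal continuation, as in Azar et al. (2017). The lower bound uses moment matching (Lepski et al., 1999), bounded indistinguishability (Bogdanov et al., 2016), linear network coding (Koetter and Médard, 2003), and perturbations of a uniform latent model (cf. Evans, 2018). It also adapts a device of van Merwijk et al. (2022) that makes a decision pass on an observation. Our contributions are as follows:

- We define a graph parameter $\kappa$ and prove that it characterizes the long-horizon minimax regret (Theorem 1).
- We prove a nearly linear sample lower bound for estimating the value of an alternating decision tree. We then embed a tree with $\Omega(\kappa)$ leaves in any given graph (Proposition 1 and Theorem 2).
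- We give an elimination algorithm that attains the rate for general concave objectives and for linear constraints (Theorem 3 and Corollary 1).

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on $n$ vertices. Vertex $v$ takes $q_v$ values, and $Q=\prod_v q_v$. A compatible structural causal model computes each vertex from its parents and from independent exogenous variables. Two vertices may share an exogenous variable only if a bidirected edge joins them. The rewards $Y_1,\dots,Y_d$ are binary and have no children.

Every vertex counts as its own ancestor. The *c-components* of a vertex set are its connected components under the bidirected edges within it. We write $F_C=C\cup\mathsf{pa}(C)$.

**Definition 1.** A *scope* $S$ consists of distinct non-reward *targets* $X_1,\dots,X_m$ and sets $O_1\subseteq\dots\subseteq O_m$ of non-target, non-reward vertices. Let $\mathcal G^S$ be $\mathcal G$ with all edges into targets deleted, including bidirected edges. We require that no $X_l$ with $l\ge j$ is an ancestor of $O_j$ in $\mathcal G^S$. The *history* at stage $j$ is $H_j=O_j\cup\{X_1,\dots,X_j\}$, with $H_0=\emptyset$. A *policy* $\pi$ sets each $X_j$ to a function $\pi_j$ of $H_j\setminus\{X_j\}$.

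Non-targets are called *chance vertices*. Ordinary hard interventions are the case $O_m=\emptyset$.

The learner knows $\mathcal G$, the alphabets, and a family $\mathcal S$ of scopes. In round $t$ it chooses a mixture $w_t$ of policies from these scopes and executes a policy drawn from it. It then sees the values of all vertices, but never the exogenous variables. Let $\mu(w)\in[0,1]^d$ be the mean reward vector. For an objective $\varphi$, put $\varphi^*=\max_w\varphi(\mu(w))$ and

$$R_T=\mathbb E\sum_{t=1}^T\big[\varphi^*-\varphi(\mu(w_t))\big].$$

Fix positive weights $\lambda$ summing to one. The *minimax regret* $R_T^*$ is the infimum over learners of the supremum over compatible models of $R_T$, for $\varphi(y)=\lambda\cdot y$.

A scope is *essential* if, in some compatible model with finite alphabets, its best $\lambda$-value strictly exceeds that of every other scope in $\mathcal S$. The family is *irredundant* if all its scopes are essential. A single scope is irredundant. So is the family of possibly-optimal minimal intervention sets of Lee and Bareinboim (2018). Deleting inessential scopes one at a time makes any family irredundant without changing its optimal value in any model.

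Throughout, $c$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\mathcal G$, $\mathcal S$ and the fixed weights. They do not depend on the alphabets, the horizon, or the model.

## 3 The Cost of Context-Dependent Policies

Consider the graph

$$S_1\to S_2\leftarrow X_1,\qquad S_2\to O,\qquad S_2\to Y\leftarrow X_2, \tag{1}$$

with non-reward alphabets of size $q$. If $X_1$ sees $S_1$ and $X_2$ sees $S_2$, this is a Markov decision process with $q^2$ state–action pairs per stage.

Now let $X_2$ see $O$ in place of $S_2$. Suppose $S_2$ consists of a uniform label and a hidden sign with mean $\theta(s_1,x_1,\text{label})$. Let $O$ reveal the label, and let $Y$ pay for guessing the sign. The worth of $x_1$ is then an average of $|\theta|$ over labels, and $\theta$ has order $q^3$ entries.

The usual lower-bound argument puts an independent bandit in each context. It does not give $q^3$ here, because the learner can avoid most contexts by fixing $x_1$. We need to show that even comparing first actions is expensive, and to do so for any number of stages.

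A *tree game* has branching numbers $b_1,a_1,\dots,b_k,a_k$ and $K=\prod_j a_jb_j$ leaves. In each round, for $j=1,\dots,k$, nature reveals a uniform $\beta_j\in[b_j]$ and the learner chooses $\alpha_j\in[a_j]$. At the resulting leaf $z$, the learner sees a fresh sign $\xi\in\{\pm1\}$ with mean $\theta(z)$. Define

$$\mathrm{val}(\theta)=\mathbb E_{\beta_1}\max_{\alpha_1}\cdots\mathbb E_{\beta_k}\max_{\alpha_k}|\theta(z)|.$$

**Proposition 1.** For each $k$ there is a constant $c$ with the following property. Let $K\ge c$, $T\ge K^2$ and $\varepsilon=\sqrt{K/T}$. There are two priors on functions $\theta$ with $|\theta|\le\varepsilon$ such that

$$\mathbb E_1\mathrm{val}(\theta)-\mathbb E_0\mathrm{val}(\theta)\ge\varepsilon/(\log K)^c,$$

while the $T$-round transcripts of any learner under the two priors are within total variation $1/K$.

A learner with small regret estimates the optimal value by averaging its rewards. Proposition 1 therefore gives a regret lower bound for every graph that can host the tree. The next section finds the largest tree that a graph can host.

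## 4 Characterizing the Minimax Regret

Fix a scope $S$. We first determine what matters at each stage, working backward.

**Definition 2.** For $j=m,\dots,1$, let $\mathcal G_j$ be $\mathcal G^S$ with added edges $r\to X_l$ for all $l>j$ and $r\in R_l$. A walk in $\mathcal G_j$ is *$j$-open* if all its interior colliders lie in $H_j$ and all its interior non-colliders lie outside $H_j$. Define:

- $I_j$, the set of $i$ such that $X_j$ is an ancestor of $Y_i$ in $\mathcal G_j$;
- $R_j$, the set of $r\in H_j\setminus\{X_j\}$ with a $j$-open walk to some $Y_i$, $i\in I_j$;
- $N_{j,i}$, for $i\in I_j$, the set of chance vertices $v$ such that a new parent $v^\circ\to v$ would have a $j$-open walk to $Y_i$.

The c-components of the sets $N_{j,i}$ are the *requisite components* of stage $j$.

**Definition 3.** Let $\mathsf{an}^B(H)$ be the set of vertices with a directed path to $H$ in $\mathcal G^S$ that avoids $B$, endpoints included. A pair $(B,B')$ *t-separates* $H$ from $F$ if $\mathsf{an}^B(H)$ and $\mathsf{an}^{B'}(F)$ are disjoint and no bidirected edge joins them. Minimizing over such pairs, put

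$$\mathrm{cut}(H,F)=\min_{(B,B')}\ \prod_{v\in B}q_v\prod_{v\in B'}q_v .$$

Finally, define

$$\kappa(S)=\max_{j}\ \max_{C\text{ requisite at stage }j}\mathrm{cut}(H_j,F_C),\qquad \kappa=\max_{S\in\mathcal S}\kappa(S),$$

where an empty maximum is $1$.

Definition 2 requires only reachability computations. Each cut is a minimum vertex cut in a network with two copies of each vertex and capacities $\log q_v$ (Appendix A.6).

Call a scope *nontrivial* if some target is an ancestor of a reward in $\mathcal G^S$. If no scope is nontrivial, the regret is zero.

**Theorem 1.** Let $\mathcal S$ be irredundant and contain a nontrivial scope. There is a constant $c$ such that, whenever all non-reward alphabets have size at least $c$ and $T\ge Q^c$,

$$\frac{\sqrt{\kappa T}}{(\log\kappa)^c}\ \le\ R_T^*\ \le\ c\sqrt{\kappa T\log T}.$$

The following examples have non-reward alphabets of size $q$.

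| Graph | Contexts | $\kappa$ |
|---|---|---|
| Graph (1) | $S_1$, then $S_2$ | $q^2$ |
| Graph (1) | $S_1$, then $O$ | $q^3$ |
| $S_j\to S_{j+1}\leftarrow X_j$ for $j\le m$, with $S_{m+1}=Y$ | $S_j$ at stage $j$ | $q^2$ |
| The same chain with every $S_j\leftrightarrow S_{j+1}$ | $S_j$ at stage $j$ | $q^{2m}$ |
| $X\to Y$, and $W_l\leftarrow Z\to P_l\to Y$ for $l\le s$ | $W_1,\dots,W_s$ | $q^2$ |

In the last row, both the number of context–action pairs and the table for $Y$ have size $q^{s+1}$. Yet the regret is that of $q^2$ arms.

The second row can be written as a POMDP with $O(q)$ states, observations and actions, whose states are revealed after each episode. Our lower bound there conflicts with the leading term stated in Theorem 4.2 of Lee et al. (2023), which would give $q^2$. We have not tried to locate the responsible step in their argument.

The lower half of Theorem 1 holds for each essential scope, in any family.

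**Theorem 2.** Let $S\in\mathcal S$ be essential and nontrivial. There is a constant $c$ such that $R_T^*\ge\sqrt{\kappa(S)T}/(\log\kappa(S))^c$ whenever all non-reward alphabets have size at least $c$ and $T\ge Q^c$.

The upper half rests on three structural lemmas. Call a policy *reduced* if each $\pi_j$ reads only $R_j$. In the first two lemmas, $\lambda$ is any vector in the probability simplex.

**Lemma 1.** In every model there are a reduced policy $\pi^*$ and functions $g_j(H_j)\in[0,1]$ such that every policy $\pi$ of the scope satisfies

$$\lambda\cdot(\mu(\pi^*)-\mu(\pi))=\sum_j\mathbb E^\pi g_j .$$

Let $\mathcal G_0$ contain all the added edges, and let $A_i$ be the set of ancestors of $Y_i$ in $\mathcal G_0$. Let $\mathcal C_i$ be the set of c-components of the chance vertices in $A_i$. For $C\in\bigcup_i\mathcal C_i$, put

$$I(C)=\{i:C\in\mathcal C_i\},\qquad U_C=\sum_{i\in I(C)}\lambda_iY_i .$$

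Let $k(C)$ be the last stage $j$ at which $I_j$ meets $I(C)$ and $C$ meets some $N_{j,i'}$ with $i'\in I_j$. Set $k(C)=0$ if there is no such stage. Write $\pi^{(k)}$ for the policy that follows $\pi$ through stage $k$ and $\pi^*$ afterward.

**Lemma 2.** Let $k=k(C)$. Then $\mathrm{cut}(H_k,F_C)\le\kappa(S)$, and no $X_j$ with $j>k$ is an ancestor of $F_C$ in $\mathcal G_0$. For every reduced $\pi$ and every function $\rho$ of $F_C$,

$$\big|\mathbb E^\pi[\rho U_C]-\mathbb E^{\pi^{(k)}}[\rho U_C]\big|\le\sum_j\mathbb E^\pi[\,|\rho|\,g_j].$$

Thus decisions after stage $k(C)$ can exploit an estimation error at $C$ only by being suboptimal. The next lemma controls the earlier decisions.

For an assignment $z$ to a vertex set, let $p(z)$ be the probability of its chance part when its targets are set by a hard intervention. Let $\pi(z)\in\{0,1\}$ indicate that its targets take the values prescribed by $\pi$.

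**Lemma 3.** Let $h$ and $f$ range over assignments to $H_{k(C)}$ and $F_C$, with $p(h,f)=0$ if they disagree. There are a probability vector $\nu'$ and a function $\nu\ge0$ such that

$$p(h,f)\le\kappa(S)\,\nu(h)\,\nu'(f),\qquad \sum_h\pi(h)\nu(h)=1\ \text{ for every policy }\pi .$$

## 5 Policy Elimination for Multi-Objective Causal Bandits

Our algorithm maintains a compact convex set $\mathcal W$ of mixtures of reduced policies. Each assignment $z$ below is tagged with a scope. We write $w(z)$ for the probability that $w$ selects a policy of that scope with $\pi(z)=1$. A round counts toward the frequency of $z$ only if it used that scope. Fix a topological order of each $\mathcal G_0$, and let $L=c\log(QT)$ with $c$ large.

> **Algorithm 1: Estimate$(\mathcal W,N)$**
>
> 1. For each scope and each assignment $z$ to a set $A_i$ or $H_{k(C)}\cup F_C$, choose a member of $\mathcal W$ maximizing $w(z)$. Let $w^0$ be the average of these choices. Draw $N$ rounds from $w^0$.
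> 2. Call $z$ *heavy* if it was seen $n(z)\ge L$ times. Set $\tilde p(z)=n(z)/(2Nw^0(z))$ for heavy $z$, and $\tilde p(z)=0$ otherwise.
> 3. For each scope and component $C$, write $\tilde P^w(f)=\sum_hw(h)\tilde p(h,f)$. Choose $w^C\in\mathcal W$ such that
> $$\Gamma_C(w):=\sum_hw(h)\Big(\sum_f\frac{\tilde p(h,f)^2}{\tilde P^{w^C}(f)}\Big)^{1/2}\le\sqrt\kappa\quad\text{for all }w\in\mathcal W.$$
> If there is none, take $w^C=w^0$.
> 4. Draw $N$ fresh rounds from the average of $w^0$ and all the $w^C$. Let $\hat D$ denote their empirical frequencies.
> 5. Return the linear estimator
> $$\hat\mu_i(w)=\sum_{\text{scopes}}\ \sum_{a\text{ heavy}}w(a)\,y_i\prod_{C\in\mathcal C_i}\prod_{v\in C}\frac{\hat D(a_C^{\le v})}{\hat D(a_C^{<v})}.$$

In the last line, $a$ is an assignment to $A_i$ with reward coordinate $y_i$. Its restrictions to the vertices of $F_C$ up to $v$ and strictly before $v$ are $a_C^{\le v}$ and $a_C^{<v}$. We use $0/0=0$. Let $\Delta_\lambda(w)=\max_{w'}\lambda\cdot\mu(w')-\lambda\cdot\mu(w)$, where $w'$ ranges over all mixtures.

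**Proposition 2.** Let $Q^4L\le N\le T$ and fix $w^*\in\mathcal W$. Put $e_N=c\sqrt{\kappa L/N}$ with $c$ large. With probability at least $1-T^{-2}$,

$$|\lambda\cdot(\hat\mu(w)-\mu(w))|\le e_N+Q^2e_N\,\Delta_\lambda(w)$$

for all $w\in\mathcal W$ and all $\lambda$ in the simplex, and $\|\hat\mu(w^*)-\mu(w^*)\|_\infty\le e_N$.

For a nonlinear objective, a mixture can look good because one reward is overestimated and another underestimated. The main algorithm corrects this by mixing in a small amount of a second mixture.

> **Algorithm 2: Policy elimination**
>
> 1. Set $N=\lceil cQ^8L\rceil$. For each scope, play uniformly random target values for $N$ rounds. Use the resulting estimate of $p$ on full assignments to form an estimate $\mu^0$ of $\mu$.
> 2. Let $\mathcal W$ contain all mixtures of reduced policies, and set $\gamma=0$.
> 3. Repeat until round $T$:
>    - Compute $\hat\mu=\mathrm{Estimate}(\mathcal W,N)$.
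>    - Keep those $w\in\mathcal W$ with $\varphi(\hat\mu(w))\ge\max_{\mathcal W}\varphi(\hat\mu)-2e_N$.
>    - Set $\gamma=Q^2e_N$, and then double $N$.
>
> Whenever Algorithm 1 asks for $N$ rounds from $w$, play $(1-\gamma)w+\gamma w'$ until $N$ rounds have come from the first part. In each round, $w'$ maximizes $\varphi((1-\gamma)\bar y+\gamma\mu^0(w'))$ over all mixtures of reduced policies. Here $\bar y$ is the average reward vector of the requested rounds collected so far, initially zero.

**Theorem 3.** Let $\varphi:\mathbb R^d\to\mathbb R$ be concave, nondecreasing, and $1$-Lipschitz in the maximum norm. For every family of scopes, all alphabets, every compatible model, and every $T$, Algorithm 2 satisfies

$$R_T=O\big(\sqrt{\kappa T\log(QT)}+Q^8\log(QT)\big).$$

Theorem 1 follows from Theorems 2 and 3.

## 6 Sequential Policies with Linear Constraints

Elahi et al. (2026) maximize $\mathbf c\cdot\mu(w)$ subject to $\mathbf A\mu(w)\ge\mathbf b$, where $\mathbf A,\mathbf b,\mathbf c$ are nonnegative. If $\mathrm{OPT}$ is the optimal value, their loss in round $t$ is

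$$r_t=\max\big\{(\mathrm{OPT}-\mathbf c\cdot\mu(w_t))_+,\ \mathbf 1^\top[\mathbf b-\mathbf A\mu(w_t)]_+\big\}.$$

Their bound grows with the square root of the number of actions. Here that would be the number of policies, which is exponential in the number of contexts. Under a strict feasibility condition, which they do not need, $\kappa$ replaces it in the leading term.

**Corollary 1.** Suppose some mixture satisfies $\mathbf A\mu(w)\ge\mathbf b+s\mathbf 1$ for a known $s>0$. Put $\Lambda=1+\|\mathbf c\|_1/s$ and $M=\|\mathbf c\|_1+\Lambda\mathbf 1^\top\mathbf A\mathbf 1$. Then Algorithm 2, with a suitable $\varphi$, achieves

$$\mathbb E\sum_{t\le T}r_t=O\big(M\sqrt{\kappa T\log(QT)}+MQ^8\log(QT)\big).$$

## 7 Conclusion

Over long horizons, learning sequential intervention policies on a known causal graph costs as much as learning a bandit with $\kappa$ arms, up to logarithms and a graph-dependent factor. The parameter is a trek cut between what a decision knows and a mechanism on which it depends.

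The characterization assumes perfect recall, rewards without children, large alphabets, and a horizon at least polynomial in $Q$. The graph-dependent constants may be very large, and the algorithm is not computationally efficient. Short horizons and general limited-memory policies remain open.

## A Technical Appendices

### A.1 Review of separation and factorization

Walks may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both adjacent edges have arrowheads there. A *trek* is a walk without colliders. It consists of two directed *sides* that descend from a *top*, which is a vertex or a bidirected edge.

We use two standard facts.

- **Separation.** Let $A,B,Z$ be disjoint. Suppose no walk from $A$ to $B$ has all its interior colliders in $Z$ and all its interior non-colliders outside $Z$. Then $A$ and $B$ are independent given $Z$.
- **Factorization** (Tian and Pearl, 2002). Let $A$ be closed under ancestors, and let $v$ belong to its c-component $C$. In any topological order, the law of $v$ given its predecessors in $A$ depends only on its predecessors in $F_C$.

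Suppose $Z$ contains every target that is an ancestor of $Z$ in $\mathcal G^S$, together with the contexts that $\pi$ reads at those targets. For each exogenous realization, $Z=z$ under $\pi$ exactly when $\pi(z)=1$ and $Z=z$ under the corresponding hard intervention. This follows by induction over stages and has two consequences:

- **(P1)** $P^\pi(z)=\pi(z)p(z)$.
- **(P2)** Given $H_j=h$, the law of the exogenous variables does not depend on the rules used at stages $1,\dots,j$.

### A.2 Proof of Proposition 1

Take $K$ large in terms of $k$. Put $r=\lceil10\log_2K\rceil$, $s=r+1$, $R=s^2$ and $\Lambda=r^{2k+10}$.

*Step 1: Two laws on strings.* Let $J+s$ be binomial with parameters $2s$ and $1/2$. For $t\in\{0,1\}$, condition on $J\equiv t\pmod 2$, and let $\mathcal D_t$ be the law of a uniform string in $\{0,1\}^R$ with $J^2$ ones.

The $2s$-th finite difference annihilates polynomials of degree below $2s$. Hence $\mathbb E[(-1)^JP(J^2)]=0$ whenever $\deg P\le r$, and the first $r$ moments of $J^2$ agree under the two laws. The probability of a pattern on $r$ coordinates is a polynomial of degree at most $r$ in $J^2$. So any $r$ coordinates have the same law under $\mathcal D_0$ and $\mathcal D_1$.

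The zero string has probability $0$ under $\mathcal D_1$. Under $\mathcal D_0$ it has probability $\tau=2\binom{2s}{s}4^{-s}\ge1/s$.

*Step 2: The priors.* Let $\theta$ ignore every layer with branching number below $\Lambda$, and merge consecutive remaining layers of the same kind. This leaves an alternating tree with $K'\ge K/\Lambda^{2k}$ leaves and all branching numbers at least $\Lambda$. Put

$$n_0=\lceil(8R)^{2k}T/K'\rceil,\qquad \varepsilon_0=\frac1{16R\sqrt{n_0}}.$$

Then $n_0\ge K$ and $\varepsilon/(\log K)^c\le\varepsilon_0\le\varepsilon$.

Under prior $t$ the root has *type* $t$. A node of type $t$ generates its subtree as follows, with subtrees independent given their types.

- A nature node gives type $t$ to all its children.
- A learner node chooses a uniform list of $R$ distinct *special* children and draws their types from $\mathcal D_t$. Its other children have type $0$.
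- A leaf below a learner node has $\theta=t\varepsilon_0$.
- A leaf below a nature node draws a string from $\mathcal D_{1-t}$ and has $\theta=\varepsilon_0(J^2-\frac12)/R$.

*Step 3: The value gap.* Let $g$ be the expected value of a type-1 node minus that of a type-0 node at the same level. At leaves of the first kind, $g=\varepsilon_0$. At leaves of the second kind, $g=\varepsilon_0\tau/R$, because

$$|J^2-\tfrac12|=J^2-\tfrac12+\mathbf 1\{J=0\}.$$

A nature layer preserves $g$.

Each child of a learner node either has a value fixed by its type, or averages at least $\Lambda$ independent values in $[0,\varepsilon_0]$. By Hoeffding's inequality, the expected largest deviation of a child from its type's mean is at most $\varepsilon_0\chi$, where $\chi=\sqrt{r/\Lambda}+2Ke^{-2r}$. So a learner layer turns $g\ge0$ into at least $\tau g-2\varepsilon_0\chi$. For large $K$ the gap stays positive, and at the root

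$$g\ge\varepsilon_0(s^{-k-3}-2k\chi)\ge\tfrac12\varepsilon_0s^{-k-3}.$$

This is the required gap.

*Step 4: Indistinguishability.* We use simulators that are valid until they halt, in the manner of Maurer (2002). Call a node *$(N,\delta)$-hidden* if visits to it can be answered by a simulator with three properties:

1. It does not know the node's type, and may halt instead of answering.
2. After a halt, a procedure that knows the type can take over so that the whole interaction has exactly the correct law.
3. Against any learner, it halts in the first $N$ visits with probability at most $\delta$.

A *coin* is a source of signs whose two possible means lie in $[-\varepsilon_0,\varepsilon_0]$ and differ by $\varepsilon_0$. By Pinsker's inequality, the two laws of its first $n_0$ outputs are within total variation $\varepsilon_0\sqrt{n_0}=1/(16R)$. They therefore share a mixture component of weight $1-1/(16R)$. The coin's simulator is *faulty* with probability $1/(16R)$, decided in advance, and then halts at its first visit. Otherwise it answers $n_0$ visits from the shared component and then halts.

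A leaf of the first kind is a coin. A leaf of the second kind is equivalent to $R$ coins with means $\varepsilon_0(t_l-\frac1{2R})$, where $(t_l)$ is its string and each visit uses a hidden uniform coin. If at most $r$ coins are faulty, their types can be drawn without knowing the leaf's type. More than $r$ are faulty with probability at most $16^{-r-1}$. So this leaf is $(n_0,2^{-r})$-hidden.

Consider a nature node with $b$ children, each $(N,\delta)$-hidden. Run their simulators until one halts. In $Nb/2$ visits, a given child receives more than $N$ visits with probability at most $e^{-N/6}$. The node is therefore $(Nb/2,\ b\delta+be^{-N/6})$-hidden.

Consider a learner node with $a$ children, which are either $(N,\delta)$-hidden or coins with $N=n_0$. Run their simulators. When one halts, draw its special status and its type conditionally on the earlier draws, and let its continuation take over. Halt on finding the $(r+1)$-st special child. By Step 1, nothing before this requires the node's type.

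In $Na/(8R)$ visits, at most $a/(8R)$ children receive more than $N$ visits. For hidden children, none halts within its first $N$ visits except with probability $a\delta$. For coins, at most $a/(8R)$ are faulty except with probability $e^{-a/(48R)}\le2^{-r}$. Outside these events, at most $a/(4R)$ children halt.

Statuses are drawn without replacement. So the first $a/(4R)$ draws contain more than $r$ special children with probability at most $\binom R{r+1}(4R)^{-r-1}\le2^{-r}$. The node is thus $(Na/(8R),\ a\delta+2^{1-r})$-hidden, with $a\delta$ omitted for coins.

The visit budget never decreases as we go up the tree. At the root it is at least $n_0K'/(8R)^{2k}\ge T$. The halting probability is $O(K(2^{-r}+e^{-n_0/6}))\le1/K$, and this bounds the total variation distance. ∎

### A.3 Proof of Lemma 1

For $i\in I_j$, the set $R_j\cup\{X_j\}$ separates $Y_i$ from the rest of $H_j$ in $\mathcal G_j$. Otherwise, take a connecting walk and start it at its last visit to the rest of $H_j$. That suffix is $j$-open, so its first vertex belongs to $R_j$, a contradiction.

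Construct $\pi^*$ backward. Let $X_1,\dots,X_j$ be independent and uniform, and let later targets follow $\pi^*$. This model is compatible with $\mathcal G_j$, so

$$u_j(h)=\mathbb E\Big[\sum_{i\in I_j}\lambda_iY_i\ \Big|\ H_j=h\Big]$$

depends only on $R_j$ and $X_j$. Let $\pi_j^*$ maximize it over $X_j$, and let $g_j$ be that maximum minus $u_j$.

By (P2), the same $u_j$ applies under any earlier rules. When later targets follow $\pi^*$, rewards outside $I_j$ are unaffected by $X_j$. Hence

$$\lambda\cdot\big(\mu(\pi^{(j-1)})-\mu(\pi^{(j)})\big)=\mathbb E^\pi g_j .$$

Summing over $j$ proves the lemma. ∎

### A.4 Proof of Lemma 2

Ancestors here are taken in $\mathcal G_0$. A directed path from $X_j$ meets only later targets, so $X_j\in A_i$ exactly when $i\in I_j$. In that case $\mathsf{an}(R_j)\subseteq A_i$.

*Step 1: One stage and one reward.* Fix $i\in I_j$. A $j$-open walk from $v^\circ$ follows directed edges until it reaches $Y_i$ or a collider. That collider lies in $R_j$. Hence $N_{j,i}\subseteq A_i$.

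Let $u$ be a chance vertex of $A_i\setminus N_{j,i}$. A directed path from $u$ to $Y_i$ must meet $H_j$. Its last vertex in $H_j$ either belongs to $R_j$, or is $X_j$ and is preceded by a vertex of $R_j$. So $u\in\mathsf{an}(R_j)$.

The first vertex $o$ of this path in $H_j$ is a chance vertex. It gives a $j$-open detour $u\to\cdots\to o\leftarrow\cdots\leftarrow u$, which is empty if $u=o$. Prefixing $u^\circ\to u$ and this detour shows two things:

- No $j$-open walk to $Y_i$ starts with an arrowhead at $u$.
- If $u\notin H_j$, no $j$-open walk to $Y_i$ starts at $u$ at all.

By the first statement, $u$ has no bidirected neighbor in $N_{j,i}$. So $N_{j,i}$ is a union of members of $\mathcal C_i$. It also follows that no parent of $u$ outside $H_j$ has a $j$-open walk to $Y_i$. Therefore every $C\in\mathcal C_i$ disjoint from $N_{j,i}$ satisfies

$$F_C\subseteq\mathsf{an}(R_j),\qquad H_j\text{ separates }F_C\setminus H_j\text{ from }Y_i\text{ in }\mathcal G_j. \tag{2}$$

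*Step 2: The cut.* If $k=0$, the cut is $1$. Otherwise choose $i\in I_k\cap I(C)$, and choose $i'\in I_k$ such that $C$ meets $N_{k,i'}$. If $C$ meets $N_{k,i}$, then $C$ is requisite. If not, (2) gives $C\subseteq A_{i'}$, and the member of $\mathcal C_{i'}$ containing $C$ is requisite. Cuts are monotone in $F$, so $\mathrm{cut}(H_k,F_C)\le\kappa(S)$.

*Step 3: Later stages.* Let $j>k$. Suppose first that $I_j$ and $I(C)$ are disjoint. Then $X_j\notin A_i$ for each $i\in I(C)$. Since $F_C\cup\{Y_i\}\subseteq A_i$, the target $X_j$ is not an ancestor of $F_C$, and its rule does not affect $\mathbb E[\rho U_C]$.

Now suppose $i\in I_j\cap I(C)$, and take any $i'\in I_j$. Since $j>k$, the set $C$ misses both $N_{j,i}$ and $N_{j,i'}$. By (2), it lies in some $C'\in\mathcal C_{i'}$, which must also miss $N_{j,i'}$. Applying (2) again gives $C'\subseteq A_i$, so $C'=C$. Thus $I_j\subseteq I(C)$, and (2) holds for every reward in $I_j$.

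By acyclicity, no $X_l$ with $l\ge j$ is an ancestor of $F_C$. So the law of $(H_j\setminus\{X_j\},F_C)$ is the same under $\pi$, $\pi^{(j)}$ and $\pi^{(j-1)}$. Under the last two policies, (2) and (P2) give

$$\mathbb E\Big[\sum_{i\in I_j}\lambda_iY_i\ \Big|\ H_j,F_C\Big]=u_j(H_j).$$

The terms with $i\in I(C)\setminus I_j$ are unaffected, as before. Hence

$$\mathbb E^{\pi^{(j-1)}}[\rho U_C]-\mathbb E^{\pi^{(j)}}[\rho U_C]=\mathbb E^\pi[\rho g_j].$$

Summing over $j>k$ completes the proof. ∎

### A.5 Proof of Lemma 3

Let $(B,B')$ attain $\mathrm{cut}(H_k,F_C)$. Later targets play no role, by Lemma 2. Targets are roots of $\mathcal G^S$, so moving a target from $B$ to $B'$ preserves separation and does not raise the cost. We may therefore assume that $X_1,\dots,X_k\in\mathsf{an}^B(H_k)$. Then no target lies in $\mathsf{an}^{B'}(F_C)$.

Write $h=(o,x)$. Fix an exogenous realization that produces $(h,f)$ under $do(x)$, and let $b,b'$ be the resulting values of $B,B'$. The same realization produces $o$ under $do(x,b)$ and produces $f$ under $do(b')$.

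For fixed $b,b'$, the first event depends only on exogenous variables feeding chance vertices of $\mathsf{an}^B(H_k)$. The second depends only on those feeding $\mathsf{an}^{B'}(F_C)$. These two collections are disjoint, so

$$p(h,f)\le\sum_bP(o\mid do(x,b))\ \sum_{b'}P(f\mid do(b')).$$

Let $\nu(h)$ and $\nu'(f)$ be the two sums divided by their numbers of terms. Lemma 2 gives the stated inequality. Applying (P1) in the submodel $do(b)$ gives $\sum_h\pi(h)\nu(h)=1$. ∎

### A.6 Proof of Theorem 2

Choose a stage $k$, a reward $i\in I_k$, and a c-component $C$ of $N_{k,i}$ attaining $\kappa(S)$. We construct models $\mathcal M_\theta$ indexed by the leaf means of a tree game.

Each non-reward vertex $v$ holds a *label* in $\mathbb F_3^{\ell_v}$, some signs, and a *witness value*. The last two parts, built in Steps 3–5, take at most a constant number $c_0$ of values. Put $\ell_v=\lfloor\log_3(q_v/c_0)\rfloor$, with $\ell_v=0$ for rewards. Surplus values set by an intervention are read as one fixed value. When a target of $S$ is not intervened on, its label and signs are constant. All exogenous variables introduced below are independent.

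*Step 1: Labels.* Form a network with vertices $v^-$ and $v^+$, each of capacity $\ell_v$. Include the following arcs:

- $v^-\to v^+$ for every $v$;
- $v^-\to u^-$ and $u^+\to v^+$ for each $u\to v$ in $\mathcal G^S$;
- $u^-\to v^+$ and $v^-\to u^+$ for each $u\leftrightarrow v$ in $\mathcal G^S$.

Paths from $H_k^-$ to $F_C^+$ are treks, and vertex cuts are t-separating pairs. An integral maximum flow gives $\ell$ treks. Each $v$ lies on at most $\ell_v$ sides toward $H_k$ and at most $\ell_v$ sides toward $F_C$. By the max-flow min-cut theorem, $K=3^\ell$ satisfies

$$\kappa(S)/(3c_0)^{2n}\le K\le\kappa(S)\le Q .$$

Since $S$ is nontrivial, some $X_j$ has a child on a directed path to a reward. That child lies in a requisite component of stage $j$, so $\kappa(S)\ge q_{X_j}$. We may thus assume that $K$ exceeds any given constant.

Give each trek a symbol in $\mathbb F_3$, and let $z$ be the vector of these symbols. If the top is a target, necessarily among $X_1,\dots,X_k$, the symbol is a separate coordinate of its label. Otherwise it is a uniform exogenous variable at the top. Let every label coordinate of a chance vertex be a linear combination of its exogenous symbols, its chance parents' label coordinates, and its target parents' symbols.

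At each vertex, assign distinct coordinates to the sides toward $H_k$. Do the same for the sides toward $F_C$. This gives two $\ell\times\ell$ matrices mapping $z$ to the coordinates at the two ends.

Each determinant is a nonzero polynomial in the coefficients, since copying along the corresponding sides gives the identity matrix. Each has degree at most one in any coefficient, because that coefficient enters through a rank-one term. Their product has individual degrees at most two, so it is nonzero at some point over $\mathbb F_3$. Fix such coefficients. Now the labels of $H_k$ determine $z$, and so do the labels of $F_C$.

Write $z=(\alpha_1,\dots,\alpha_k,\beta)$, where $\alpha_j$ is chosen at $X_j$ and $\beta$ is exogenous. Given $\alpha_{<j}$, the labels of $O_j$ reveal a space of linear forms in $\beta$. These spaces are nested, and the last contains every form. In an adapted basis, $\beta=(\beta_1,\dots,\beta_k)$ and stage $j$ reveals exactly the new block $\beta_j$. This is a tree game with $K$ leaves. Let $|\theta|\le\varepsilon=\sqrt{K/T}$, with $T$ large enough that $K^n\varepsilon\le1$.

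*Step 2: Shares.* Each $v\in C$ will compute an internal sign $s_v$. Given the labels, these signs will have joint law

$$2^{-|C|}\big(1+\theta(z)\xi\big),\qquad \xi=\prod_{v\in C}s_v. \tag{3}$$

If $|C|=1$, the single vertex knows $z$ and can draw this sign directly.

Otherwise, take a rooted bidirected spanning tree of $C$. On each edge put a uniform guess for $z$ and a uniform sign, called its mask. Each $v$ can compute the labels of itself and its parents. Call $v$ *satisfied* if its incident guesses coincide and agree with those labels.

Give each vertex a private sign. An unsatisfied vertex draws it uniformly. A satisfied non-root uses $+1$. A satisfied root with guess $\zeta$ draws it with mean $K^{|C|-1}\theta(\zeta)$. Let $s_v$ be the private sign times the incident masks.

The masks make the shares uniform given their product. All vertices are satisfied exactly when every guess equals $z$, which has probability $K^{1-|C|}$. This proves (3).

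*Step 3: Wires.* To *send* a sign along a directed path, store it at the first vertex and give each interior vertex a new coordinate that copies its predecessor's. The last vertex only reads the sign. If an interior vertex is a target $X_l$, it is entered by an added edge $r\to X_l$, and copying is up to the policy. We call this a *request*. Repeated occurrences of a vertex use separate coordinates.

For each $v\in C$, take a $k$-open walk from $v^\circ$ to $Y_i$ that does not revisit $v^\circ$, and split it at its colliders. The first piece is directed and carries $s_v$, which $v$ supplies itself. Each later piece is a trek and carries a fresh uniform sign from its top down both sides. Each collider stores only the product of the two arriving signs. Call these products the *visible* coordinates of the wire.

A side ending at a collider contains no target: earlier targets lie in $H_k$, and later ones are not ancestors of $H_k$. So requests arise only on the final descent to $Y_i$.

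Let $M_v$ be the sign sent to $Y_i$. Then $s_v$ equals $M_v$ times the visible coordinates. Those coordinates are uniform given $s_v$, and no other coordinate of the wire lies in $H_k$.

Finally, give $X_k$ a sign $s'$ and send it to $Y_i$ along a directed path of $\mathcal G_k$. The *bet* is the product of the received versions of $s'$ and all the $M_v$.

*Step 4: Tests.* Suppose a request asks $X_l$ to copy a sign $b$ at $r\in R_l$ into its coordinate $b'$. Choose an $l$-open walk from $r$ to some $Y_{i'}$ with $i'\in I_l$. Send $b'$ from $X_l$ to $Y_{i'}$ in $\mathcal G_l$. There are two cases.

*The walk is directed from $r$ to $Y_{i'}$.* Send $b$ along it, and let $Y_{i'}$ test whether $b=b'$. This test has no visible coordinates.

*The walk is not directed.* Let $o=r$ if the walk starts with an arrowhead at $r$. Otherwise let $o$ be its first collider, and send $b$ to $o$. On each trek after $o$, send two fresh signs down both sides, indexed by $+$ and $-$. Each subsequent collider stores the product for each index. The vertex $o$ stores only its arriving sign of index $b$. These stored values are the visible coordinates.

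In this second case, let $M_+,M_-$ be the signs sent to $Y_{i'}$. The visible coordinates and $b$ determine $M_b$. Given $b$, the visible coordinates and $M_{-b}$ are jointly uniform. Let $X_l$ also send a guess $M'$ to $Y_{i'}$, which tests whether $M'=M_{b'}$.

All tests use the signs as received. A test may create requests, but only at stages after $l$. Attach tests to those recursively. This yields a forest of constant size, with wires at the roots and tests below them.

Fix all target values, and reveal the fresh signs of these constructions with parents first. At each step the new visible coordinates are uniform given the labels, the shares, and everything revealed earlier. The other chance coordinates of a stage-$l$ construction lie outside $H_l$. Together with (P2), this has two consequences.

First, the signs in $O_k$ are uniform and independent of the labels and shares. So under every policy of $S$, stage $j\le k$ learns nothing about $\beta_{>j}$, and

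$$\mathbb E[\xi\mid H_k]=\theta(z). \tag{4}$$

Second, in a stage-$l$ test, $M_{-b}$ is uniform given $H_l$. To see this, reveal that test and its descendants last. Within $O_l$, its descendants contribute only visible coordinates, which are independent of everything revealed before them.

A disobeyed request therefore fails its test, evaluated on the signs as sent, with probability at least $1/2$. The sent and received signs agree unless a child request is disobeyed. For each request $\mathsf r$ we obtain

$$\tfrac12P(\mathsf r\text{ disobeyed})\le P(\text{test of }\mathsf r\text{ fails})+\sum_{\mathsf r'\text{ child of }\mathsf r}P(\mathsf r'\text{ disobeyed}).$$

Let $W$ be the event that some request is disobeyed. Induction over the forest gives

$$P(W)\le c\,\mathbb E[\text{number of failed tests}]. \tag{5}$$

A policy that obeys every request and always guesses $M_b$ fails no test.

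*Step 5: Rewards.* Since $S$ is essential, there is a fixed model in which $S$ beats every other scope by a positive margin. Run it independently in the witness coordinates, with internal rewards $Y^{\rm w}_{i'}$. If $|\mathcal S|=1$, a constant model suffices. Put

$$G_{i'}=\lambda_{i'}Y^{\rm w}_{i'}-(\text{number of failed tests at }Y_{i'})+\gamma_0\mathbf 1\{i'=i\}\cdot\text{bet}.$$

Let $Y_{i'}$ be Bernoulli with mean $\frac12+c_1G_{i'}/\lambda_{i'}$. Here $c_1,\gamma_0>0$ are sufficiently small constants.

Condition on all non-witness exogenous variables. By perfect recall, any policy then induces a policy of the same scope in the witness model. Its expected witness reward is thus at most the witness optimum of that scope.

For a policy of $S$, (4) bounds the expected bet by

$$\mathbb E|\theta(z)|+2P(W)\le\mathrm{val}(\theta)+2P(W).$$

By (5), disobedience cannot pay when $\gamma_0$ is small. A single policy can be optimal in the witness, pass all tests, and earn $\mathrm{val}(\theta)$ from the bet. When $\gamma_0$ is also below half the witness margin, every other scope loses at least a constant $\Delta_0>0$. The optimal value of $\mathcal M_\theta$ is therefore

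$$J^*(\theta)=J_0+c_2\,\mathrm{val}(\theta),\qquad c_2=c_1\gamma_0, \tag{6}$$

where $J_0$ does not depend on $\theta$.

*Step 6: Reduction.* A round with scope $S$ can be simulated from one round of the tree game. Generate the history from the $\beta_j$, drawing its non-label coordinates from their laws, which do not involve $\theta$. Pass the $\alpha_j$ to the tree and receive $\xi$. Then draw the remaining variables conditionally on $(H_k,\xi)$. This last law does not involve $\theta$ either, because by (3) the density relative to $\mathcal M_0$ is $1+\theta(z)\xi$.

Take a learner with worst-case regret $R$. If $R>\sqrt{KT}$ we are done, so assume otherwise. In $\mathcal M_\theta$ it uses other scopes at most $R/\Delta_0$ times in expectation.

Compare $\mathcal M_\theta$ with an environment that answers those rounds from $\mathcal M_0$. Only one private sign depends on $\theta$, and its mean has magnitude at most $K^n\varepsilon$. By the chain rule and data processing, the divergence between the two transcripts is at most

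$$(R/\Delta_0)K^{2n}\varepsilon^2\le K^{-2}$$

once $T\ge Q^c$. The modified environment can be simulated from the tree game. So, under the two priors of Proposition 1, the true transcripts are within total variation $3/K$.

Let $\hat J$ be the learner's average weighted reward, clipped to $[J_0,J_0+c_2\varepsilon]$. The martingale variance bound gives $\mathbb E|\hat J-J^*(\theta)|\le R/T+T^{-1/2}$. Proposition 1 and (6) now imply

$$\frac{c_2\varepsilon}{(\log K)^c}\le\frac{2R}T+\frac2{\sqrt T}+\frac{3c_2\varepsilon}K .$$

For large $K$, the last two terms total at most half the left side. Since $\varepsilon=\sqrt{K/T}$ and $K=\Theta(\kappa(S))$, the theorem follows. ∎

### A.7 Proof of Proposition 2

Put $\eta=Q^2L/N\le\sqrt{L/N}$. We treat one scope and then sum over scopes. Thus $\mathbb E^w$ includes the indicator that this scope is used. Each concentration event below fails with probability $e^{-\Omega(L)}$. There are $(QT)^{O(1)}$ such events, so a union bound applies.

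*Step 1: The first sample.* The mixture $w^0$ averages $O(Q)$ maximizers. Hence $w(z)\le cQw^0(z)$ for all $w\in\mathcal W$. By Lemma 2, (P1) applies to both kinds of sets used in the algorithm.

Chernoff bounds show that every heavy $z$ satisfies

$$p(z)/4\le\tilde p(z)\le p(z),\qquad Nw^0(z)p(z)\ge L/2,$$

and that every other $z$ satisfies $Nw^0(z)p(z)\le2L$. So non-heavy assignments have total probability $O(\eta)$ under every $w\in\mathcal W$. Condition on a first sample with these properties.

*Step 2: The design exists.* By Cauchy–Schwarz and Lemma 3, any choice of $w^C$ satisfies

$$\Gamma_C(w)^2\le\Big(\sum_hw(h)\nu(h)\Big)\sum_{h,f}\frac{w(h)\tilde p(h,f)^2}{\nu(h)\tilde P^{w^C}(f)}\le\kappa\sum_f\nu'(f)\frac{\tilde P^w(f)}{\tilde P^{w^C}(f)}.$$

Restrict the sum to those $f$ with $\tilde P^w(f)>0$ for some $w\in\mathcal W$. Let $w^C$ maximize $\sum_f\nu'(f)\log\tilde P^{w^C}(f)$ over $\mathcal W$. First-order optimality makes the last sum in the display at most $1$. So line 3 succeeds, although the algorithm never learns $\nu'$.

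*Step 3: Linearization.* Let $D$ be the law of the second sample. Its mixture gives constant weight to $w^0$ and to each $w^C$.

Apply the factorization in A.1 to $A_i$ with uniformly random targets. It writes $p(a)$ as a product of kernels, one for each $v\in C\in\mathcal C_i$, conditional on $a_C^{<v}$. By (P1), these are also the conditional laws under every reduced policy, and hence under $D$. For heavy $a$ this gives

$$p(a)=\prod_{C\in\mathcal C_i}\prod_{v\in C}\frac{D(a_C^{\le v})}{D(a_C^{<v})}.$$

For some constant $c'>0$, every restriction $s$ of a heavy $a$ has $ND(s)\ge c'L$. For assignments $s$ above this threshold, put $\sigma(s)=\hat D(s)/D(s)-1$. Otherwise put $\sigma(s)=0$. Bernstein's inequality gives $|\sigma(s)|\le1/2$ and $\sigma(s)^2=O(L/(ND(s)))$. Since $P^w(s)\le cQD(s)$, we have $\mathbb E^w\sigma^2=O(\eta)$ for each of the restrictions involved.

Define

$$\rho_C(f)=\sum_{v\in C}\big[\sigma(f^{\le v})-\sigma(f^{<v})\big].$$

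Then $|\rho_C|\le n$ and $\mathbb E^w\rho_C^2=O(\eta)$. Expand the product of the factors $(1+\sigma)^{\pm1}$ to first order, and restore the non-heavy assignments. Uniformly over $w\in\mathcal W$,

$$\hat\mu_i(w)-\mu_i(w)=\sum_{C\in\mathcal C_i}\mathbb E^w[\rho_CY_i]+O(\eta). \tag{7}$$

*Step 4: A fixed linear functional.* For a function $\psi$ on assignments to $F_C$, put $\|\psi\|^2=\sum_f\psi(f)^2/D(f)$. If $\psi$ is independent of the second sample, then with probability $1-e^{-\Omega(L)}$,

$$\Big|\sum_f\psi(f)\rho_C(f)\Big|=O\big(\|\psi\|\sqrt{L/N}\big). \tag{8}$$

To see this, consider one term of $\rho_C$, and let $\psi(s)$ be the corresponding marginal sum. Then $\sum_s\psi(s)\sigma(s)$ is a centered average of $N$ independent copies of $\psi(s)\mathbf 1\{ND(s)\ge c'L\}/D(s)$. By Cauchy–Schwarz, this variable has second moment at most $\|\psi\|^2$. Its magnitude is therefore at most $\|\psi\|\sqrt{N/(c'L)}$. Bernstein's inequality gives (8).

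*Step 5: All mixtures.* Fix $\lambda$ in the simplex. By (7), the weighted error is $\sum_C\mathbb E^w[\rho_CU_C]+O(\eta)$. Let $k=k(C)$. By Lemmas 1 and 2 and Cauchy–Schwarz, replacing each $\pi$ in $w$ by $\pi^{(k)}$ changes the term for $C$ by $O(\sqrt{\eta\Delta_\lambda(w)})$. The new term is

$$\sum_hw(h)\sum_fp(h,f)\,\bar U(h,f)\,\rho_C(f).$$

Here $\bar U(h,f)\in[0,1]$ is the conditional mean of $U_C$ under the continuation $\pi^*$. By (P2), it does not depend on $w$.

Dropping the non-heavy pairs costs $O(\eta)$. For each $h$, apply (8) to the remaining function of $f$, which lies between $0$ and $4\tilde p(h,f)$. Since $D(f)=\Omega(\tilde P^{w^C}(f))$, the total is

$$O\big(\Gamma_C(w)\sqrt{L/N}\big)=O\big(\sqrt{\kappa L/N}\big)$$

simultaneously for all $w\in\mathcal W$. Also,

$$\sqrt{\eta\Delta_\lambda(w)}\le\sqrt{L/N}\,\big(1+Q^2\Delta_\lambda(w)\big).$$

This proves the first claim for all $\lambda$ in a $1/N$-net of the simplex. It extends to the whole simplex because $\hat\mu=O(1)$ and $\Delta_\lambda(w)$ is Lipschitz in $\lambda$.

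For the second claim, apply (8) to

$$\psi(f)=\mathbb E^{w^*}\big[Y_i\,\mathbf 1\{F_C=f,\ (H_k,F_C)\text{ heavy}\}\big]\le4\sum_hw^*(h)\tilde p(h,f).$$

The triangle inequality gives $\|\psi\|=O(\Gamma_C(w^*))=O(\sqrt\kappa)$. Equation (7) finishes the proof. ∎

### A.8 Proof of Theorem 3

By Lemma 1 and the minimax theorem, every achievable mean vector is weakly dominated by that of a mixture of reduced policies. So some such mixture $w^*$ attains $\varphi^*$.

In line 1, Hoeffding's inequality gives error at most $Q\sqrt{L/N}$ for each value of $p$. Hence $\|\mu^0(w)-\mu(w)\|_\infty\le Q^{-2}$ for every $w$. The initial choice of $N$ also ensures $\gamma\le1/2$, since $\kappa\le Q$.

The loss per round is at most $1$. Line 1 and the first call to Algorithm 1 therefore cost $O(Q^8L)$. Failures of the concentration events contribute $O(1)$.

Consider a call with $w^*\in\mathcal W$, and put $e=e_N$ and $\gamma=Q^2e$. For $w\in\mathcal W$ and every $\lambda$, Proposition 2 gives

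$$\lambda\cdot\hat\mu(w)-e\le(1-\gamma)\,\lambda\cdot\mu(w)+\gamma\max_{w'}\lambda\cdot\mu(w').$$

By the minimax theorem, one mixture $w'$ of reduced policies satisfies

$$(1-\gamma)\mu(w)+\gamma\mu(w')\ge\hat\mu(w)-e\mathbf 1. \tag{9}$$

Thus $\varphi(\hat\mu(w))\le\varphi^*+e$ on $\mathcal W$, while $\varphi(\hat\mu(w^*))\ge\varphi^*-e$. So $w^*$ survives. The surviving set is compact and convex, and each of its members has $\varphi(\hat\mu(w))\ge\varphi^*-3e$.

The next call requests rounds only from surviving mixtures $w$. By (9), each has a correction with loss at most $4e$. The algorithm evaluates corrections with error at most $\|\bar y-\mu(w)\|_\infty+\gamma Q^{-2}$. Its loss per round is therefore at most

$$6e+2\|\bar y-\mu(w)\|_\infty .$$

After $s\ge1$ requested rounds, the expected norm is at most $\sqrt{d/s}$. Each requested round takes at most two actual rounds in expectation. The next call therefore costs $O(Ne+\sqrt N)=O(\sqrt{\kappa LN})$. Summing over the doubling values of $N\le T$ proves the theorem. ∎

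### A.9 Proof of Corollary 1

Linear programming duality gives $u\ge0$ such that $\mathbf c\cdot y+u\cdot(\mathbf Ay-\mathbf b)\le\mathrm{OPT}$ for every achievable $y$. Substituting the strictly feasible point shows that $\|u\|_1\le\|\mathbf c\|_1/s=\Lambda-1$.

Put $V(y)=\mathbf 1^\top[\mathbf b-\mathbf Ay]_+$ and $\varphi(y)=(\mathbf c\cdot y-\Lambda V(y))/M$. This function is concave, nondecreasing and $1$-Lipschitz. For achievable $y$, the dual inequality gives

$$\mathrm{OPT}-\mathbf c\cdot y+\Lambda V(y)\ge\max\{\mathrm{OPT}-\mathbf c\cdot y,\ V(y)\}\ge0,$$

and the left side vanishes at a constrained optimum. Hence $M\varphi^*=\mathrm{OPT}$ and $r_t\le M(\varphi^*-\varphi(\mu(w_t)))$. Theorem 3 gives the bound. ∎
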